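# Learning a Single Model over Block-Cyclic Data with Limited Retention

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated learning over block-cyclic data, where each of $N$ clients sees $T$ samples over $C$ cycles of $M$ blocks and cannot keep them for long. Ding et al. (2020) obtain error $O(1/\sqrt{NT})$ by returning one predictor per block. We determine how many raw samples must be retained to obtain this rate with a single model. Under their assumptions and for any fixed number of cycles, the answer is $\Theta(\sqrt{NT})$. If every sample loss is itself smooth, the answer is $\Theta((NT)^{1/(2J)})$ for strongly convex losses and $\Theta((NT)^{1/(2-2^{1-J})})$ for convex losses, where $J=C+\lfloor (C-1)/(M-1)\rfloor$. Beyond about $2\log_2\log_2 (NT)$ cycles, the convex answer becomes $\Theta(1+\sqrt{NT}/C^2)$. The lower bounds hold for randomized first-order algorithms that choose adaptively which samples to keep, communicate freely, and remember every gradient they have computed. Variance reduction gives the matching upper bounds.

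## 1 Introduction

In federated learning (FL), clients train a shared model on data that stay on their devices. Regulations and storage limits often force them to delete these data soon after collection. The training distribution then follows the clock: daytime data are gone at night, and nighttime data are gone during the day. Ding et al. (2020) give this as a reason to study *block-cyclic* data, in which training passes $C$ times through $M$ blocks with different distributions.

Their algorithms, MM-PSGD and MC-PSGD, build on the pluralistic approach of Eichner et al. (2019) and return $M$ predictors. The average loss of these predictors is compared with that of the best single model, with a gap of $O(1/\sqrt{NT})$. A single model with the same guarantee would be a stronger outcome, since it could be deployed without knowing the block of a test point. Eichner et al. showed that a single model has error $\Omega(1/C^2)$ on smooth convex problems when samples are used only on arrival. If all samples can be kept, the cyclic order is irrelevant. We ask what happens between these extremes, when at most $s$ samples survive each change of block.

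The answer depends on where smoothness is assumed. If only the expected losses are smooth and strongly convex, as in Ding et al., retention reduces the error by a factor of $s$ once. If the sample losses have these properties, the gain compounds exactly

$$J=\left\lfloor\frac{CM-1}{M-1}\right\rfloor=C+\left\lfloor\frac{C-1}{M-1}\right\rfloor$$

times. This is the number of passes over all blocks that fit into training when consecutive passes share one block.

Our contributions are as follows. (1) Under the assumptions of Ding et al., we prove a lower bound of order $s^{-1}e^{-O(C/\sqrt\kappa)}$, where $\kappa$ is the condition number. (2) For smooth sample losses and fixed $C$ and $\kappa$, we prove lower bounds of order $s^{-J}$ in the strongly convex case and $s^{-1+2^{-J}}$ in the convex case. We also extend the bound of Eichner et al. to $\Omega(1/((s+1)C^2))$. (3) We adapt known variance reduction methods to match these bounds, which gives Table 1.

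**Table 1.** Retention that is necessary and sufficient for one model with error $O(1/\sqrt{NT})$.

| Losses | Cycles | Order of $s+1$ |
|---|---|---|
| Smooth and strongly convex in expectation | fixed $C$ | $(NT)^{1/2}$ |
| Each smooth and strongly convex | fixed $C$ | $(NT)^{1/(2J)}$ |
| Each smooth and convex | fixed $C$ | $(NT)^{1/(2-2^{1-J})}$ |
| Each smooth and convex | $C\ge2\lceil\log_2\log_2(NT)\rceil$ | $1+\sqrt{NT}/C^2$ |

## 2 Preliminaries

Training consists of $CM$ *visits*, which go through blocks $1,\dots,M$ in cyclic order, with $M\ge2$. In a visit to block $m$, client $i$ receives $K$ independent samples from $D_m^i$. Thus $T=CMK$. The objective is

$$F(x)=\frac1{MN}\sum_{m=1}^M\sum_{i=1}^N F_m^i(x),\qquad F_m^i(x)=\mathbb E_{\xi\sim D_m^i}f(x,\xi).$$

Let $X=\{x\in\mathbb R^d:\|x\|\le B\}$. We take $0\le\mu\le L/8$, write $\kappa=L/\mu$, and normalize the gradient bound to $G=2LB$.

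**Assumption 1 (Strong Convexity and Smoothness).** Each $F_m^i$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2 (Bounded Gradients).** For $x\in X$ and $\xi\sim D_m^i$, the gradient $\nabla f(x,\xi)$ has mean $\nabla F_m^i(x)$ and second moment at most $G^2$.

**Assumption 3 (Bounded Parameters).** A global minimizer $x^*$ of $F$ lies in $X$. All queries and outputs lie in $X$.

For $\mu>0$, these are the assumptions of Ding et al., with their gradient bounds read on $X$. Some of our results use one more.

**Assumption 4 (Regular Losses).** Each $f(\cdot,\xi)$ is $\mu$-strongly convex and $L$-smooth.

An *$s$-retention algorithm* accesses a sample $\xi$ that it holds by querying $f(x,\xi)$ and $\nabla f(x,\xi)$. At the end of each visit, it chooses at most $s$ samples, counted over all clients, and deletes the rest. It may be randomized, communicate without limit, and remember all answers. Its number of queries is bounded by an arbitrary finite $Q$ that does not depend on $d$. It returns one point $\hat x$.

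Put $\Delta(x)=F(x)-F(x^*)$. Let $\mathcal E^{\rm gen}_\mu(s)$ be the infimum over these algorithms of the worst-case value of $\mathbb E\Delta(\hat x)$, over all dimensions and all instances satisfying Assumptions 1–3. Define $\mathcal E_\mu(s)$ in the same way under Assumptions 1–4. Both are nonincreasing in $s$.

The closest earlier result is Theorem 2 of Eichner et al. (2019), which corresponds to $s=0$ and $\mu=0$. Lower bounds for finite sums (Woodworth and Srebro, 2016; Hannah et al., 2018) charge for each query, so they do not apply when $Q$ is arbitrary. Among upper bounds, Song et al. (2020) reach error $O(1/s)$ after $O(\log\log s)$ epochs, each with one exact gradient and $s$ stochastic steps. Jin et al. (2025) minimize strongly convex finite sums with $\tilde O(s)$ samples and $\tilde O(\sqrt{\kappa/s})$ exact gradients, for $s\le\kappa$. Immorlica et al. (2024) study a different retention limit, in which the algorithm's state is a subset of recent data points.

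## 3 Instance and Algorithm Design

This section describes two hard instances and one algorithm. Both instances are chains of hidden directions whose links lie in different blocks, following Arjevani and Shamir (2015), Woodworth and Srebro (2016), and Eichner et al. (2019). All clients have the same distribution within a block.

In both instances, $x$ consists of pieces $x_\iota\in\mathbb R^{d_0}$. Each piece has an independent hidden unit vector $u_\iota$, uniform on $\{\pm d_0^{-1/2}\}^{d_0}$. We write $[x]_\iota=\langle u_\iota,x_\iota\rangle$. Links use the convex function

$$h(y)=\int_0^{\max\{y,0\}}\min\{v,1\}\,dv.$$

It vanishes for $y\le0$, has slope $1$ for $y\ge1$, and satisfies $0\le h',h''\le1$.

To *form $g$ groups*, we divide the blocks into $g$ intervals of length at least $\lfloor M/g\rfloor$ and call exactly $\lfloor M/g\rfloor$ blocks in each interval *active*. We put $\alpha=\lfloor M/g\rfloor/M$. A *phase* is a maximal run of visits to one group, so there are $Cg$ phases. Each link belongs to one group and appears only in its active blocks.

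### 3.1 Sparse Chain

Here each link is so rare that a retained set probably misses the next one. Randomly present links also appear in Arjevani et al. (2023). In our setting, the point is that the algorithm must choose its samples before it can tell which of them contain the link.

Form two groups, so that $1/3\le\alpha\le1/2$. Given $\lambda,\ell,R>0$, put

$$p=\frac1{2(s+1)},\qquad w=\alpha p\ell,$$

and let $\rho\in(0,1)$ solve $(1-\rho)^2/\rho=2\lambda/w$. Choose $k\ge12C$ with $\rho^{2(k-12C+1)}\le1/2$. There are $k$ pieces. Define

$$r_j=R\sqrt{1-\rho^2}\,\rho^j,\qquad \theta_j=\frac{r_{j-1}-r_j}2,\qquad
\phi_j(x)=\ell\theta_j^2\,h\!\left(\frac{[x]_{j-1}-[x]_j}{\theta_j}-1\right),$$

where $[x]_0$ is the constant $r_0$. Odd links belong to the first group and even links to the second.

Every loss contains $\frac12\sum_{j=1}^k\lambda_j\|x_j\|^2$, where $\lambda_j=\lambda$ for $j<k$ and $\lambda_k=\lambda/(1-\rho)$. A sample from an active block also contains each link $\phi_j$, $1\le j\le k$, of its group independently with probability $p$. Its label $\xi$ records which links are present.

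### 3.2 Gated Chain

In the second instance, opening a link requires directions from more than $s$ samples. A smooth gate enforces this, and a quadratic absorbs the gate's negative curvature. Related devices are the gates of Carmon et al. (2020) and the wall function of Bubeck et al. (2019).

Form $P=\min\{M,C+1\}$ groups, so that $1/(2P)\le\alpha\le1/2$. Let $s\ge1$, $n=4s$ and $\ell=L/4$. Call positive numbers $(\lambda_j,r_j)_{j=0}^J$ *admissible* if

$$2\mu\le\lambda_j\le\ell,\qquad \sum_jr_j^2\le B^2,\qquad r_0\le4\alpha B,\tag{1}$$

and, for $j\ge1$,

$$\lambda_j\ge\frac{\alpha\ell}n,\qquad 48n\lambda_j^2r_j^2\le\alpha^2\ell\lambda_{j-1}r_{j-1}^2.\tag{2}$$

For $0\le j\le J$, *stage* $j$ is a vector $x_j=(x_{j,1},\dots,x_{j,n})$ of $n$ pieces. Define

$$x_j^*=\frac{r_j}{\sqrt n}(u_{j,1},\dots,u_{j,n}),\qquad
\psi_j(x)=\left(1-\frac{2\|x_j-x_j^*\|^2}{r_j^2}\right)_+^2,\qquad
\theta_j=\frac{\lambda_jr_j\sqrt n}{\alpha\ell}.$$

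A sample has a uniform label $\xi\in\{1,\dots,n\}$. The links are

$$\phi_{0,\xi}(x)=-\frac{\lambda_0}{\alpha}\langle x_0^*,x_0\rangle,\qquad
\phi_{j,\xi}(x)=\ell\theta_j^2\,h\!\left(3\psi_{j-1}(x)-1-\frac{[x]_{j,\xi}}{\theta_j}\right)\quad(j\ge1).$$

Link $j$ belongs to the group visited in phase $v_j=P+j(P-1)$, with the schedule continued periodically. The chain therefore runs against the order of the blocks. Every loss contains $\frac12\sum_j\lambda_j\|x_j\|^2$. A sample from an active block also contains $\phi_{j,\xi}$ for every link $j$ of its group.

### 3.3 Sweep-and-Replay

*Sweep* $j$ consists of visits $(j-1)(M-1)+1,\dots,j(M-1)+1$. It meets each block once, and $J$ sweeps fit into training. All upper bounds assume

$$K>CMN,\qquad 1\le s\le MNK/48.\tag{3}$$

The first condition is the one imposed by Ding et al. Put $K'=\lfloor K/4\rfloor$.

**Algorithm 1: Sweep-and-Replay**

1. Set $\tilde x=z=0$. Perform Lines 2–5 in each of the $J$ sweeps.
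2. Draw $s$ independent uniform block–client pairs $(m_t,i_t)$. If some pair occurs more than $K'$ times, abort and return $0$.
3. For each $t$, client $i_t$ retains a fresh sample $\xi_t$ from block $m_t$.
4. Let $\hat g$ be the average of $\nabla f(\tilde x,\xi)$ over $K'$ further fresh samples from every block–client pair.
5. In the last visit of the sweep, apply a replay rule and delete $\xi_1,\dots,\xi_s$.
6. Return $\tilde x$.

A visit belongs to at most two sweeps, so Lines 3 and 4 use at most $4K'\le K$ samples per client and visit. Line 5 uses the SVRG gradient (Johnson and Zhang, 2013), with an estimated anchor gradient as in Frostig et al. (2015):

$$g_t(y)=\nabla f(y,\xi_t)-\nabla f(\tilde x,\xi_t)+\hat g.$$

**Contraction rule.** Put $z_0=\tilde x$, $\tau_t=t+32\kappa$ and $\eta_t=4/(\mu\tau_t)$. For $t=1,\dots,s$, let $z_t$ be the projection of $z_{t-1}-\eta_tg_t(z_{t-1})$ onto $X$. The new anchor $\tilde x'$ is the average of the points $z_{t-1}$ with weights $\tau_t-1$.

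**Accelerated rule.** Given $A,\Gamma,a>0$, put $A'=A+a$, $\Gamma'=\Gamma+\mu a$, $z_0=z$ and $\gamma_t=s\Gamma/2+t(\Gamma/2+\mu a)$. For $t=1,\dots,s$, let $y_t=(A\tilde x+az_{t-1})/A'$ and

$$z_t=\arg\min_{v\in X}\Big\{a\langle g_t(y_t),v\rangle+\frac{a\mu}2\|v-y_t\|^2+\frac\Gamma4\|v-z_0\|^2+\frac{\gamma_{t-1}}2\|v-z_{t-1}\|^2\Big\}.$$

The new state is $z'=z_s$ and $\tilde x'=\frac1s\sum_t(A\tilde x+az_t)/A'$. This follows Song et al. (2020). The extra term centered at $z_0$, as in gradient sliding (Lan, 2016), controls the error in $\hat g$.

The *direct variant* of this rule has one inner step, so $s=1$ in the formulas. The point $y_1$ is known before the sweep. Line 4 evaluates $\hat g$ at $y_1$, and $\hat g$ replaces $g_1(y_1)$.

## 4 Convergence Analysis

We state each theorem and derive it from lemmas that are proved in the appendices. The lower bounds hold for all $N$ and $K$. Constants hidden in the three theorems are universal.

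By Lemma 6, we may analyze Algorithm 1 as if it never aborted, at an additive cost of $O(LB^2/(NT))$. Every upper bound below absorbs this cost. The same lemma bounds the variance of $\hat g$ by

$$\nu^2=\frac{8CG^2}{NT}.$$

### 4.1 General Losses

**Theorem 1.** *Let $\mu>0$. For every $s\ge0$,*

$$\mathcal E^{\rm gen}_\mu(s)\ge\frac{\mu B^2}{128(s+1)}\Big(1+\frac5{\sqrt\kappa}\Big)^{-48C}.$$

*Under (3),*

$$\mathcal E^{\rm gen}_\mu(s)=O\!\left(\frac{G^2}{\mu s}\Big(1+\frac1{2\sqrt\kappa}\Big)^{-C}+\frac{CG^2}{\mu NT}\right).$$

**Proof of Theorem 1.** We use two lemmas, proved in Appendix A.

**Lemma 1 (Error on the sparse chain).** *For $s\ge0$ and any positive $\lambda\in[\mu,L/8]$,*

$$\mathcal E^{\rm gen}_\mu(s)\ge\frac{\lambda B^2}{128(s+1)}\Big(1+5\sqrt{\lambda/L}\Big)^{-48C},\qquad
\mathcal E_\mu(s)\ge\frac{\lambda B^2}{64}\Big(1+7\sqrt{(s+1)\lambda/L}\Big)^{-48C}.$$

**Lemma 2 (Progress of an accelerated sweep).** *Under Assumptions 1–4, suppose $4La^2\le s\Gamma A$. Conditionally on earlier sweeps,*

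$$\mathbb E\Big[A'\Delta(\tilde x')+\frac{\Gamma'}2\|z'-x^*\|^2\Big]\le A\Delta(\tilde x)+\frac\Gamma2\|z-x^*\|^2+\frac{a^2\nu^2}\Gamma.$$

*The direct variant satisfies this under Assumptions 1–3 if $4La^2\le\Gamma A$.*

The lower bound is Lemma 1 with $\lambda=\mu$.

For the upper bound, run projected SGD on the samples retained in the first sweep. On a $\mu$-strongly convex objective with gradient second moment at most $G^2$, taking $s$ steps of size $2/(\mu(t+1))$ and averaging with linear weights gives expected error at most $2G^2/(\mu(s+1))$ (Lacoste-Julien et al., 2012). Set both $\tilde x$ and $z$ to this average.

In the remaining $J-1\ge C-1$ sweeps, use the direct variant, starting from $A=1$ and taking $\Gamma=\mu A$ and $a=A/(2\sqrt\kappa)$. The initial potential in Lemma 2 is at most $2\Delta(\tilde x)$, and each noise term is at most $a\nu^2/\mu$. Summing and dividing by the final $A$ bounds the error by

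$$\frac{4G^2}{\mu(s+1)}\Big(1+\frac1{2\sqrt\kappa}\Big)^{-(C-1)}+\frac{\nu^2}\mu.\qquad\blacksquare$$

### 4.2 Regular Strongly Convex Losses

With regular losses, a large retained set helps again in every sweep.

**Theorem 2.** *Let $\mu>0$ and $P=\min\{M,C+1\}$. Assume (3) for the upper bounds.*

*(a) If $s\ge\max\{\kappa^2,160\kappa\}$, then*

$$\frac{LB^2}{256P^2}\Big(\frac{\kappa}{6144P^2s}\Big)^J\le\mathcal E_\mu(s)\le\frac{LB^2}2\Big(\frac{80\kappa}s\Big)^J+O\Big(\frac{CG^2}{\mu NT}\Big).$$

*(b) For every $s$,*

$$\frac{\mu B^2}{64}\Big(1+7\sqrt{\tfrac{s+1}\kappa}\Big)^{-48C}\le\mathcal E_\mu(s)\le\frac{3LB^2}2\Big(1+\tfrac12\sqrt{\tfrac s\kappa}\Big)^{-C}+O\Big(GB\sqrt{\tfrac C{NT}}\Big).$$

**Proof of Theorem 2.** We need two further lemmas, proved in Appendix B.

**Lemma 3 (Error on the gated chain).** *For $\mu\ge0$ and every admissible sequence, $\mathcal E_\mu(s)\ge\lambda_Jr_J^2/16$.*

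**Lemma 4 (Progress of a contraction sweep).** *Under Assumptions 1–4 with $\mu>0$, and conditionally on earlier sweeps,*

$$\mathbb E\Delta(\tilde x')\le\frac{80\kappa}s\Delta(\tilde x)+\frac{3\nu^2}\mu.$$

(a) Put $q=\alpha^2\ell/(96n\mu)=\alpha^2\kappa/(1536s)$. Choose $\lambda_0=\ell$ and $\lambda_j=2\mu$ for $j\ge1$. Define $r_j$ by $\lambda_jr_j^2=\ell\alpha^2B^2q^j$.

The second condition in (2) holds with equality, and the first follows from $s\ge\kappa$. Since $\kappa q\le1$ and $q\le1/2$, we have $\sum_{j\ge1}r_j^2\le\alpha^2B^2/4$. Together with $r_0=\alpha B$, this gives (1). Lemma 3 and $\alpha\ge1/(2P)$ give the lower bound. For the upper bound, iterate Lemma 4 from $\Delta(0)\le LB^2/2$, using $80\kappa/s\le1/2$.

(b) The lower bound is Lemma 1 with $\lambda=\mu$. For the upper bound we allow any $\mu\ge0$ and define, as in Song et al. (2020),

$$b_0=1,\qquad b_j=b_{j-1}+\tfrac12\sqrt{sb_{j-1}(1+\mu b_{j-1}/L)}.$$

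Put $\omega=b_J^{-2}\sum_{j=1}^J(b_j-b_{j-1})^2\le1$. For $\vartheta\in(0,1]$, let $A_j=\vartheta b_j/L$. In sweep $j$, use the accelerated rule with $A=A_{j-1}$, $a=A_j-A_{j-1}$ and $\Gamma=1+\mu A$. Then $4La^2=sA(\vartheta+\mu A)\le s\Gamma A$.

The initial potential is at most $3B^2/2$, so Lemma 2 bounds the final error by $3B^2/(2A_J)+\omega\nu^2A_J$. Choosing $\vartheta$ so that $A_J=\min\{b_J/L,\ B/(\nu\sqrt\omega)\}$ gives

$$\mathbb E\Delta(\hat x)\le\frac{3LB^2}{2b_J}+\frac52B\nu\sqrt\omega.\tag{4}$$

Finally, $b_J\ge(1+\frac12\sqrt{s/\kappa})^J$ and $J\ge C$. ∎

### 4.3 Regular Convex Losses

**Theorem 3.** *Let $P=\min\{M,C+1\}$ and $j_0=\lceil\log_2\log_2(s+3)\rceil$.*

*(a) If $s^{2^{-J}}\ge192P$, then $\mathcal E_0(s)=\Omega\big(P^{-2}LB^2s^{-1+2^{-J}}\big)$. For every $s$ satisfying (3),*

$$\mathcal E_0(s)\le6LB^2s^{-1+2^{-J}}+O\big(GB\sqrt{C/(NT)}\big).$$

*(b) For every $s\ge0$, $\mathcal E_0(s)=\Omega\big(LB^2/((s+1)C^2)\big)$. Under (3), if $J\ge2j_0$, then*

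$$\mathcal E_0(s)=O\Big(\frac{LB^2}{sC^2}+\frac{GB}{\sqrt{NT}}\Big).$$

**Proof of Theorem 3.** For the lower bound in (a), choose

$$S=\frac{96n}{\alpha^2}\le1536P^2s,\qquad\lambda_j=\ell S^{-1+2^{-j}},\qquad r_j^2=2^{j-J-1}B^2.$$

Since $P\le J+1$, we have $r_0\le2B/(J+1)\le4\alpha B$. The other conditions in (1) are immediate. The first condition in (2) reads $S^{2^{-j}}\ge96/\alpha$, which follows from the hypothesis. The second holds with equality, because $\lambda_j^2=\ell\lambda_{j-1}/S$ and $r_j^2=2r_{j-1}^2$. Lemma 3 gives $\mathcal E_0(s)\ge LB^2S^{-1+2^{-J}}/128$.

For the lower bound in (b), take $\lambda=L/((336C)^2(s+1))$ in Lemma 1. This gives $\mathcal E_0(s)\ge\lambda B^2/(64e)$.

For the upper bounds, use (4) with $\mu=0$. The numbers $\beta_j=4b_j/s$ satisfy $\beta_j=\beta_{j-1}+\sqrt{\beta_{j-1}}$. Hence $\beta_j\ge s^{-2^{-j}}$, which proves (a) and gives $\beta_{j_0}\ge1/2$. Once $\beta_{j-1}\ge1/2$, we have $\sqrt{\beta_j}\ge\sqrt{\beta_{j-1}}+1/3$. Thus $J\ge2j_0$ implies $\beta_J\ge J^2/36$. Every increment is at most $\sqrt{\beta_J}$, so $\omega\le\beta_J^{-1/2}\le6/J$. Substituting in (4) proves (b). ∎

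Apart from the terms in $NT$, these bounds agree within a factor $O(j_0^3)$ for all $M$ and $C$. Indeed, if $J<2j_0$, then $C,P\le2j_0$. The gap is then $O(P^2)$ when the hypothesis in (a) holds, and $O(PC^2)$ when it fails.

### 4.4 Retention Needed for a Single Model

**Corollary 1.** *Let $K>CMN$ and $NT\to\infty$. In each row of Table 1, worst-case error $O(LB^2/\sqrt{NT})$ is attainable with $s+1$ of the listed order, and unattainable with $s+1$ of smaller order. The constants depend at most on $C$ and $\kappa$ in the first three rows and are universal in the last.*

**Proof.** Apply Theorems 1, 2(a), 3(a) and 3(b), respectively, and equate the term in $s$ with $LB^2/\sqrt{NT}$. Since $P\le C+1$ and $J<2C$, the constants are uniform in $M$. Monotonicity excludes values of $s$ below the thresholds in the theorems. Each listed order can be realized with $1\le s\le NT/(48C)$, as (3) requires. The remaining terms are $O(LB^2/\sqrt{NT})$. ∎

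For example, consider two cycles of regular strongly convex losses. The required retention has order $(NT)^{1/6}$ with two blocks, and $(NT)^{1/4}$ with three or more. For convex losses, the corresponding exponents are $4/7$ and $2/3$.

## 5 Conclusion

We determined how much data must be retained to replace block-specific predictors by one model at the rate $O(1/\sqrt{NT})$. For any fixed number of cycles, the amount is a power of $NT$, and we identified the exponent under three sets of assumptions. The lower bounds concern first-order access in high dimension. The upper bounds use up to $s$ sequential steps per sweep and do not optimize communication. We leave open the exact dependence on $\kappa$ in Theorem 1, the dependence on $P$, and the factor of at most $O(j_0^3)$ in Theorem 3.

## A Proofs of the Lemmas in Theorem 1

Both lower-bound lemmas run the algorithm against a *simulator*, which keeps a growing set of *exposed* pieces. Each answer, and each decision to expose a piece, depends only on the algorithm's coins, the sample labels, and the vectors already exposed.

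Given $\varepsilon>0$, let $\mathcal G$ be the event that every query and the output satisfy $|[x]_\iota|\le\varepsilon$ for all pieces unexposed at that time. By Lemma 5, $\Pr(\mathcal G)\ge3/4$ for large $d_0$. We will show that the simulated answers are correct on $\mathcal G$. By induction over the queries, the real and simulated runs then coincide on $\mathcal G$. A lower bound on the error averaged over the hidden vectors also holds for some fixed choice of them.

### Proof of Lemma 1

Take $(\ell,R)=(L/(4p),B\sqrt p)$ for the first bound and $(\ell,R)=(L/4,B)$ for the second. In both cases, $p\ell\le L/4$ and $p\ell^2R^2\le L^2B^2/16$.

*Minimizer.* We have $F=\frac12\sum_j\lambda_j\|x_j\|^2+\alpha p\sum_j\phi_j$. At $x_j^*=r_ju_j$, every argument of $h$ equals $1$. The equation for $\rho$ gives $w\theta_j=\lambda r_j/(1-\rho)$. The gradient in piece $j<k$ is therefore $(\lambda r_j-w\theta_j+w\theta_{j+1})u_j=0$. In piece $k$ it is $(\lambda_kr_k-w\theta_k)u_k=0$. Also $\|x^*\|\le R\le B$.

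*Assumptions.* If $\rho\le1/2$, then $\lambda_k\le2\lambda$. Otherwise $\lambda_k=w(1-\rho)/(2\rho)\le w/2$. Thus $\lambda\le\lambda_j\le L/4$ for all $j$.

Each link is convex and $2\ell$-smooth, and the links of one group involve disjoint pieces. Hence each $F_m^i$ is $\lambda$-strongly convex with smoothness at most $L/4+2p\ell\le3L/4$. When $\ell=L/4$, each sample loss also has these properties, so Assumption 4 holds.

Only link $1$ has a nonzero gradient at $0$. Therefore $\|\nabla F_m^i\|\le p\ell\theta_1+3LB/4\le LB$ on $X$. The gradient variance is at most $2p\ell^2\sum_j\theta_j^2\le p\ell^2R^2/2$. This verifies Assumption 2.

*Simulator.* Put $c_0=0$. At the start of phase $v$, let $c_v$ be the least $c\ge c_{v-1}$ such that either $c=k$, or link $c+1$ belongs to the other group and occurs in no retained sample. Expose pieces $1,\dots,c_v$. During the phase, answer queries with all links above $c_v$ removed.

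No sample available in this phase contains link $c_v+1$. Take $\varepsilon=\frac12\min_{1\le j\le k}\min\{\theta_j,r_j\}$. On $\mathcal G$, every $j\ge c_v+2$ satisfies $[x]_{j-1}-[x]_j\le\theta_j$, so link $j$ has zero value and gradient. The answers are thus correct.

*Progress.* Fix $c<k$. The event $c_{v-1}=c$, and on it the choice of samples retained after phase $v-1$, depend only on the coins, the hidden vectors, and the presence indicators of links up to $c+1$. Condition on all of these.

Link $c+1$ belongs to the group of phase $v$. The links $c+2,c+4,\dots$ occur in the retained set independently, each with probability at most $sp\le1/2$. Hence $c_v-c\le1+2Z$, where $\Pr(Z\ge i)\le2^{-i}$. It follows that $\mathbb E[c_v-c_{v-1}]\le3$ and $\mathbb Ec_{2C}\le6C$.

*Error.* By Markov's inequality, $\mathcal G$ and $c_{2C}<12C$ hold together with probability at least $1/4$. On this event,

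$$\Delta(\hat x)\ge\frac\lambda2\sum_{j=12C}^k\frac{r_j^2}4\ge\frac{\lambda R^2\rho^{24C}}{16}.$$

Since $\rho^{-1/2}=\rho^{1/2}+\sqrt{2\lambda/w}\le1+\sqrt{2\lambda/w}$, we obtain

$$\mathbb E\Delta(\hat x)\ge\frac{\lambda R^2}{64}\big(1+\sqrt{2\lambda/w}\big)^{-48C}.$$

The two parameter choices give $w\ge L/12$ and $w\ge L/(24(s+1))$, respectively. ∎

### Proof of Lemma 2

We use the following inequality for convex $L$-smooth losses (Nesterov, 2004, Theorem 2.1.5), averaged over $\xi$ from the uniform mixture of the $D_m^i$:

$$\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le2L\big(F(x)-F(y)-\langle\nabla F(y),x-y\rangle\big).\tag{5}$$

Put $x_t=(A\tilde x+az_t)/A'$, $V_t=\|z_t-x^*\|^2$ and

$$U_t=F(\tilde x)-F(y_t)-\langle\nabla F(y_t),\tilde x-y_t\rangle\ge0.$$

Smoothness between $y_t$ and $x_t$, strong convexity between $y_t$ and $x^*$, and $La^2/(2A')\le s\Gamma/8$ give

$$A'\Delta(x_t)\le A\Delta(\tilde x)-AU_t+a\langle\nabla F(y_t),z_t-x^*\rangle-\frac{a\mu}2\|x^*-y_t\|^2+\frac{s\Gamma}8\|z_t-z_{t-1}\|^2.\tag{6}$$

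The objective defining $z_t$ is $\gamma_t$-strongly convex. Comparing its values at $z_t$ and $x^*$, and using $\gamma_{t-1}\ge s\Gamma/2$, gives

$$\begin{aligned}a\langle g_t(y_t),z_t-x^*\rangle-\frac{a\mu}2\|x^*-y_t\|^2\le{}&\frac\Gamma4V_0+\frac{\gamma_{t-1}V_{t-1}-\gamma_tV_t}2\\&-\frac\Gamma4\|z_t-z_0\|^2-\frac{s\Gamma}4\|z_t-z_{t-1}\|^2.\end{aligned}\tag{7}$$

Write $g_t(y_t)=\nabla F(y_t)+\delta_t+\zeta$, where $\zeta=\hat g-\nabla F(\tilde x)$. Given $\zeta$ and $\xi_1,\dots,\xi_{t-1}$, the vector $\delta_t$ has mean zero. By (5), its second moment is at most $2LU_t$, as in Allen-Zhu (2017). Young's inequality and $4La^2\le s\Gamma A$ yield

$$-a\mathbb E\langle\delta_t,z_t-x^*\rangle=-a\mathbb E\langle\delta_t,z_t-z_{t-1}\rangle\le\frac{s\Gamma}8\mathbb E\|z_t-z_{t-1}\|^2+A\mathbb EU_t.\tag{8}$$

Since $\mathbb E\zeta=0$ and $z_0$ is fixed before the sweep,

$$-a\mathbb E\langle\zeta,z_t-x^*\rangle=-a\mathbb E\langle\zeta,z_t-z_0\rangle\le\frac\Gamma4\mathbb E\|z_t-z_0\|^2+\frac{a^2\nu^2}\Gamma.\tag{9}$$

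Combining (6)–(9),

$$A'\mathbb E\Delta(x_t)\le A\Delta(\tilde x)+\frac\Gamma4V_0+\frac12\mathbb E[\gamma_{t-1}V_{t-1}-\gamma_tV_t]+\frac{a^2\nu^2}\Gamma.$$

Averaging over $t$ proves the claim, by convexity and the identities $\gamma_0=s\Gamma/2$ and $\gamma_s=s\Gamma'$.

In the direct variant, $\delta_1=0$ and $\zeta=\hat g-\nabla F(y_1)$. Then (8) is trivial, so neither (5) nor Assumption 4 is needed. ∎

## B Proofs of the Lemmas in Theorem 2

### Proof of Lemma 3

The conditions in (2) are equivalent to

$$\theta_j\ge r_j/\sqrt n,\qquad48\ell\theta_j^2\le\lambda_{j-1}r_{j-1}^2\qquad(j\ge1).\tag{10}$$

*Assumptions.* All functions involved have Lipschitz gradients, so it suffices to bound their Hessians almost everywhere. Let $\Pi_j$ be the projection onto stage $j$. On $\|v\|^2<1/2$, the function $(1-2\|v\|^2)^2$ has gradient $-8(1-2\|v\|^2)v$ and Hessian $-8(1-2\|v\|^2)I+32vv^\top$. Consequently,

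$$\|\nabla\psi_j\|^2\le\frac5{r_j^2},\qquad-\frac8{r_j^2}\Pi_j\preceq\nabla^2\psi_j\preceq\frac{16}{r_j^2}\Pi_j.$$

For $j\ge1$, let $y$ be the argument of $h$ in $\phi_{j,\xi}$. Its two variable terms involve different stages, so $\|\nabla y\|^2\le45/r_{j-1}^2+1/\theta_j^2$. Moreover,

$$\nabla^2\phi_{j,\xi}=\ell\theta_j^2\big(h''(y)\nabla y\nabla y^\top+3h'(y)\nabla^2\psi_{j-1}\big).$$

By (10),

$$-\frac{\lambda_{j-1}}2\Pi_{j-1}\preceq\nabla^2\phi_{j,\xi}\preceq\Big(\ell+\frac{93\ell\theta_j^2}{r_{j-1}^2}\Big)(\Pi_{j-1}+\Pi_j)\preceq3\ell(\Pi_{j-1}+\Pi_j).$$

Consecutive links belong to different groups, so the links in one sample involve disjoint stages. Adding the quadratic gives

$$\mu I\preceq\frac12\sum_j\lambda_j\Pi_j\preceq\nabla^2f\preceq4\ell I=LI.\tag{11}$$

Only link $0$ has a nonzero gradient at $0$, of norm $\lambda_0r_0/\alpha\le LB$. Hence $\|\nabla f\|\le2LB$ on $X$.

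*Minimizer.* We have $F=\frac12\sum_j\lambda_j\|x_j\|^2+\frac\alpha n\sum_{j,\xi}\phi_{j,\xi}$. At $x^*=(x_0^*,\dots,x_J^*)$, every gate has value $1$ and gradient $0$. By (10), every argument of $h$ is at least $1$. For $j\ge1$, the gradient of $F$ in piece $(j,\xi)$ is therefore

$$\Big(\frac{\lambda_jr_j}{\sqrt n}-\frac{\alpha\ell\theta_j}n\Big)u_{j,\xi}=0.$$

In stage $0$, link $0$ cancels the gradient of the quadratic. Thus $x^*$ minimizes $F$, and it lies in $X$ by (1).

*Schedule.* Put $v_{-1}=1$, and let *epoch* $j$ consist of phases $v_{j-1},\dots,v_j-1$. These are the $P-1$ phases preceding $v_j$, so the group of link $j$ is not visited in epoch $j$.

Replacing $M$ by $P$ does not change the formula for $J$: if $P<M$, then $\lfloor(C-1)/(M-1)\rfloor$ and $\lfloor(C-1)/(P-1)\rfloor$ both vanish. Hence

$$J-1\le\frac{(C-1)P}{P-1}<J.$$

Equivalently, $v_{J-1}\le CP<v_J$, so training ends in epoch $J$.

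*Simulator.* At the start of epoch $j\ge1$, expose all of stage $j-1$. Also expose piece $(j,\xi)$ for the label $\xi$ of each retained sample. In every epoch $j\ge0$, answer queries with all links above $j$ removed.

These answers use only exposed vectors. Links below $j$ involve only stages below $j$. Any available sample containing link $j$ was retained at the start of the epoch, and for $j=0$ there is no such sample.

Take $\varepsilon=\min_jr_j/(10\sqrt n)$. In epoch $j$, every stage $i\ge j$ has at least $n-s=3n/4$ unexposed pieces. On $\mathcal G$, every query in that epoch therefore satisfies

$$\|x_i-x_i^*\|^2\ge\frac{3n}4\Big(\frac{0.9\,r_i}{\sqrt n}\Big)^2>\frac{r_i^2}2\qquad(i\ge j).\tag{12}$$

For a removed link $i>j$, this gives $\psi_{i-1}(x)=0$. Stage $i$ is entirely unexposed, so $|[x]_{i,\xi}|\le\varepsilon<\theta_i$. The argument of $h$ is thus negative, and the link has zero value and gradient. The answers are correct.

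*Error.* On $\mathcal G$, inequality (12) also holds for the output with $i=J$. By (11), $\Delta(\hat x)\ge\lambda_Jr_J^2/8$. Since $\Pr(\mathcal G)\ge3/4$, the lemma follows. ∎

### Proof of Lemma 4

Write $V_t=\mathbb E\|z_t-x^*\|^2$, $\Delta_t=\mathbb E\Delta(z_t)$ and $\zeta=\hat g-\nabla F(\tilde x)$. Then $\Delta_0=\Delta(\tilde x)$.

The vector $g_t(z_{t-1})-\zeta$ is the sum of $\nabla f(z_{t-1},\xi_t)-\nabla f(x^*,\xi_t)$ and the centered version of $\nabla f(x^*,\xi_t)-\nabla f(\tilde x,\xi_t)$. Applying (5) with $y=x^*$ to both terms gives

$$\mathbb E\|g_t(z_{t-1})\|^2\le8L(\Delta_{t-1}+\Delta_0)+2\nu^2.$$

For every $v$, we also have

$$\langle\nabla F(v),v-x^*\rangle\ge\Delta(v)+\frac\mu2\|v-x^*\|^2,\qquad-2\langle\zeta,v-x^*\rangle\le\frac\mu2\|v-x^*\|^2+\frac2\mu\|\zeta\|^2.$$

Projection is nonexpansive and $\eta_t\le1/(8L)$, so

$$V_t\le\Big(1-\frac{\mu\eta_t}2\Big)V_{t-1}-\eta_t\Delta_{t-1}+8L\eta_t^2\Delta_0+\frac{3\eta_t\nu^2}\mu.$$

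Multiplying by $(\tau_t-1)/\eta_t$ gives

$$(\tau_t-1)\Delta_{t-1}\le\frac\mu4\big[(\tau_t-1)(\tau_t-2)V_{t-1}-\tau_t(\tau_t-1)V_t\big]+32\kappa\Delta_0+\frac{3(\tau_t-1)\nu^2}\mu.$$

The first term telescopes to at most $\frac\mu4(32\kappa)^2V_0\le\frac12(32\kappa)^2\Delta_0$. The weights satisfy $\sum_t(\tau_t-1)\ge\max\{32\kappa s,\ s^2/2\}$. By convexity,

$$\mathbb E\Delta(\tilde x')\le\Big(\frac{16\kappa}s+\frac{64\kappa}s\Big)\Delta_0+\frac{3\nu^2}\mu.\qquad\blacksquare$$

## C Other Supplementary Lemmas

**Lemma 5 (Unexposed directions stay hidden).** *Consider a simulator as in Appendix A with $H$ pieces. If $d_0\ge2B^2\varepsilon^{-2}\ln(8H(Q+1))$, then $\Pr(\mathcal G)\ge3/4$.*

**Proof.** Treat the output as one more query. Fix the coins, the sample labels, a query number, and a set $\mathcal I$ of pieces. The event that exactly $\mathcal I$ is exposed at this query depends only on $(u_\iota)_{\iota\in\mathcal I}$. On this event, so does the query point $x$.

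Conditionally on these vectors, the others remain independent and uniform. Since $\|x\|\le B$, Hoeffding's inequality gives

$$\Pr(|[x]_\iota|>\varepsilon)\le2\exp\big(-d_0\varepsilon^2/(2B^2)\big)\qquad(\iota\notin\mathcal I).$$

Average over the conditioning and take a union bound over the $H$ pieces and $Q+1$ queries. ∎

**Lemma 6 (Sampling within a sweep).** *Assume (3), and consider Algorithm 1 with an unlimited supply of samples and no abort. Given earlier sweeps, $\xi_1,\dots,\xi_s$ are independent draws from the uniform mixture of the $D_m^i$. The estimate $\hat g$ is independent of them, is unbiased, and has variance at most $\nu^2$. The expected error of the actual algorithm exceeds that of this version by at most $O(LB^2/(NT))$.*

**Proof.** Independence and unbiasedness hold because the pairs are uniform and all samples are fresh. Condition (3) implies $K\ge7$, so $K'\ge K/8$. The variance of $\hat g$ is at most $G^2/(MNK')\le\nu^2$.

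A fixed pair is drawn $s/(MN)\le K'/6$ times per sweep in expectation. The probability that it is drawn at least $K'$ times is at most

$$\binom{s}{K'}(MN)^{-K'}\le(e/6)^{K'}\le2^{-K/8}.$$

There are $JMN<2K$ combinations of sweep and pair. The abort probability is therefore at most $2K\,2^{-K/8}=O(K^{-2})$. This is $O(1/(NT))$, because $NT=CMNK<K^2$.

The two versions can be coupled to agree unless an abort occurs. Errors are nonnegative, and the error after an abort is $\Delta(0)\le LB^2/2$. ∎
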